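# Maximum likelihood estimation of barely differentiable functionals for interval censoring, case 2

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the nonparametric maximum likelihood estimator (NPMLE) of linear functionals $\int c\,dF$ under interval censoring, case 2. The observation times have a smooth positive density, so they can be arbitrarily close. Suppose the event time density is positive and Lipschitz on a compact interval. We show that the mean squared error of the NPMLE exceeds the information lower bound by at most a power of $\log n$, uniformly over all continuous $c$ that are constant on given neighborhoods of the two endpoints. For such $c$ the NPMLE is asymptotically efficient once $c'$ lies in a certain logarithmic Sobolev space. Finiteness of the information bound is the same condition with another power of the logarithm. If the event time density is only positive and continuous, efficiency holds when $c'$ is Hölder of order above $1/2$, and $\sqrt n$-convergence can fail at every order below $1/2$. This failure is shared by all estimators that are distribution functions and converge uniformly at rate $n^{-1/3+o(1)}$.

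*AMS subject classifications.* 62G05, 62G20, 62N01, 60G55.

*Key words and phrases.* Nonparametric maximum likelihood, asymptotic efficiency, differentiable functionals, bias, Poisson processes.

## 1 Introduction

An event time $X\sim F_0$ is interval censored if all that is recorded is an interval containing it. In case 1 the interval is determined by one observation time, and in case 2 by two times $U<V$. The values of $F_0$ can then be estimated only at roughly cube root rate. Many linear functionals $K(F)=\int c\,dF$, however, have a finite information bound at rate $\sqrt n$. One would like to know whether the NPMLE $\hat F_n$ attains this bound whenever it is finite.

For case 1, GROENEBOOM AND WELLNER (1992) proved efficiency for the mean, and HUANG AND WELLNER (1995) for other smooth $c$. Case 2 with $V-U$ bounded away from zero is treated in GESKUS AND GROENEBOOM (1996, 1997). The harder situation in which $V-U$ can be arbitrarily small is the subject of GESKUS AND GROENEBOOM (1999), to be called GG. They obtain efficiency if $k=c'$ has a bounded derivative. Later treatments, such as GROENEBOOM (2013, 2025), use the same approach.

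The lower bound theory asks for much less. In the model of GG, and away from the endpoints, the bound is finite exactly when the Fourier transform of $k$ satisfies
$$\int|\hat k(\xi)|^2\,\{\log(2+|\xi|)\}^{-1}d\xi<\infty \tag{1.1}$$
(Lemma 2.1). So more than a full derivative separates differentiability of the functional from known efficiency of the NPMLE. The usual linearization cannot close this gap: if $k$ is Hölder of order $\beta$, its remainder is bounded by about $n^{-(1+\beta)/3}$, which is negligible only for $\beta>1/2$.

We close the gap up to logarithms. Throughout, the density of $(U,V)$ is smooth and positive, and the density $f_0$ of $X$ is continuous and positive on $[0,1]$. Our main result, Theorem 3.1, assumes also that $f_0$ is Lipschitz. It states that
$$n\,E\{K(\hat F_n)-K(F_0)\}^2\le C(\log n)^\kappa\,\sigma^2(c) \tag{1.2}$$
for every continuous $c$ that is constant on given neighborhoods of $0$ and $1$. Here $\sigma^2(c)$ is the information bound, and $C$ and $\kappa$ do not depend on $c$. Exact efficiency follows if (1.1) holds with exponent $\kappa$ in place of $-1$. This covers every Sobolev space of positive order, so $k$ may be unbounded or nowhere differentiable.

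Some smoothness of $f_0$ is needed. If $f_0$ is merely continuous, the critical Hölder exponent of $k$ is exactly $1/2$ (Theorems 3.2 and 4.1). In particular, in the model of GG there are differentiable functionals for which the NPMLE is not $\sqrt n$-consistent.

Three questions remain open: whether the logarithm in (1.2) can be removed, what happens if $c$ is rough at the endpoints, and whether (1.2) holds when $f_0$ is Hölder of an order in $[1/2,1)$.

BICKEL AND RITOV (2003) asked in general when one estimator can be plugged into many functionals. NICKL (2007) and SÖHL (2015) give results of this kind for maximum likelihood density estimators based on direct observations. Inequality (1.2) implies that the bias of $\hat F_n$ in the interior has $L_2$-norm $n^{-1/2}$, up to logarithms. The closest bias bounds I know are those of BANERJEE, DUROT AND SEN (2019) and DAI *et al.* (2020). They concern isotonic estimators with an explicit formula, which is not available in case 2.

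Section 2 describes the model and the differentiable functionals. Section 3 proves the positive results, treating variance and bias separately and without linearizing the rough functional. Section 4 contains the counterexample. The appendix proves the basic properties of the NPMLE that we use. Unless stated otherwise, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2$ of Lebesgue measure.

## 2 The model; information bounds

### 2.1 The model

We always assume the following.

**(M1)** $F_0$ has a continuous, strictly positive density $f_0$ on $[0,1]$.

**(M2)** $(U,V)$ is independent of $X$. Its density $h$ is continuously differentiable and strictly positive on $\{0\le u\le v\le1\}$, with marginals $h_1,h_2$.

Where indicated we add a condition on the distribution and one on the functional.

**(D)** $f_0$ is Lipschitz.

**(F)** $c$ is continuous, and constant on each of $[0,\epsilon]$ and $[1-\epsilon,1]$, for a fixed $\epsilon\in(0,1/2)$.

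Let $I$ be that one of $(0,U]$, $(U,V]$, $(V,1]$ which contains $X$. For an interval $I=(u,v]$ and a function $\phi$, write $\phi(I)=\phi(v)-\phi(u)$. The NPMLE maximizes $\prod_{i\le n}F(I_i)$ over distribution functions on $[0,1]$. Its values at the ends of the $I_i$ are unique (GROENEBOOM AND WELLNER (1992), part II, chapter 1). We take the right-continuous step function that jumps only at these ends.

### 2.2 Differentiable functionals

If $\phi$ is Lipschitz and $\phi(0)=\phi(1)=0$, the path $F_0+t\phi$ has score $\phi(I)/F_0(I)$. Its information is
$$\mathcal I(\phi)=\iint_{u<v}\frac{\{\phi(v)-\phi(u)\}^2}{F_0(v)-F_0(u)}\,h(u,v)\,du\,dv+\int\phi^2\Big\{\frac{h_1}{F_0}+\frac{h_2}{1-F_0}\Big\}dx .$$
The information bound is $\sigma^2(c)=\sup_\phi(\int c\,d\phi)^2/\mathcal I(\phi)$. It is finite if and only if $K$ is differentiable in the censored model (VAN DER VAART (1991)). In that case $\sigma^2(c)=E\theta_c^2$, where the canonical gradient $\theta_c$ is the element of the closure of the scores with $E\{\theta_c\,\phi(I)/F_0(I)\}=\int c\,d\phi$ for all $\phi$. It is linear in $c$, and $\sigma(c)\le C\|c'\|$.

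**Lemma 2.1** *For $\phi$ supported in a fixed compact subinterval of $(0,1)$,*
$$\mathcal I(\phi)\asymp\int|\hat\phi(\xi)|^2\log(2+|\xi|)\,d\xi. \tag{2.1}$$
*Under (F), $\sigma^2(c)$ is comparable to the integral in (1.1), where $k$ is the distributional derivative of $c$.*

**Proof:** Both sides of (2.1) are comparable to $\|\phi\|^2+\int_0^1\|\phi(\cdot+t)-\phi\|^2\,dt/t$, the right side by Plancherel's theorem. Multiplication by a smooth cutoff that equals one on $[\epsilon,1-\epsilon]$ is bounded in both norms and leaves $\int c\,d\phi$ unchanged. The second statement follows by duality. □

We use the following result on the integral equation. Here $\mathcal I(\cdot,\cdot)$ is the bilinear form of $\mathcal I$.

**Theorem 2.1** (GG, Theorem 2.2) *For $k\in C^1[0,1]$ there is a function $\phi$, vanishing at $0$ and $1$, with Lipschitz constant at most $C(\|k\|_\infty+\|k'\|_\infty)$, such that $\mathcal I(\phi,g)=\int kg\,dx$ for all bounded $g$ vanishing at $0$ and $1$.*

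If $k=c'$, then $\theta_c=-\phi(I)/F_0(I)$.

## 3 Efficiency of the NPMLE for rough functionals

### 3.1 A change of scale; main results

Put $N=n^{1/3}$. Transform time by $x\mapsto NF_0(x)$ and multiply distribution functions by $N$. The true distribution function becomes the identity on $[0,N]$. We denote the transformed NPMLE by $F$, its error by $e(x)=F(x)-x$, and its bias by $b=Ee$.

Unless stated otherwise, the sample size in this scale is Poisson with mean $n$. The observed intervals then form a Poisson process $\Pi$ with intensity $\lambda(dI)=|I|\,\nu(dI)$. The measure $\nu$ has a density $a(u,v)$ on the intervals with $0<u<v<N$, and the densities
$$a_0(x)=\int_x^Na(x,v)\,dv,\qquad a_N(x)=\int_0^xa(u,x)\,du$$
on the intervals $(0,x]$ and $(x,N]$. The function $a$, which we extend symmetrically, is bounded away from $0$ and $\infty$. Under (D) its Lipschitz constant is at most $C/N$.

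Given one end $p\in(0,N)$ of an interval, the other end $q$ is governed by the measure $\nu(p,dq)=a(p,q)\,dq+a_0(p)\delta_0(dq)+a_N(p)\delta_N(dq)$. Writing integrals as $\nu[\cdot]$, $\Pi[\cdot]$ and so on, we have
$$\int\operatorname{sgn}(p-q)\,\nu(p,dq)=0,\qquad\text{and so}\qquad\nu[\psi(I)]=0\ \text{ if }\psi(0)=\psi(N)=0. \tag{3.1}$$
Define
$$\mathcal E(\phi,\psi)=\lambda\Big[\frac{\phi(I)\psi(I)}{|I|^2}\Big],\qquad\|\phi\|_\Pi^2=\Pi\Big[\frac{\phi(I)^2}{(1+|I|)^2}\Big],\qquad M(G)=\Pi\Big[\log\frac{G(I)}{|I|}\Big].$$
A subscript $L$ on $\Pi$ or $\mathcal E$ restricts the integral to $|I|>L$. Fix $\delta\in(0,1/2)$ and put $Z_j=[\delta N/j,\,N-\delta N/j]$. For an interval $B$, $mB$ is the concentric interval $m$ times as long.

An event is *negligible* if its probability is $O(N^{-p})$ for every $p$. It remains so after conditioning on a sample size within $C\sqrt{n\log n}$ of $n$, since each such size has probability at least a power of $1/n$. We write $X\preceq Y$ if $X\le C(\log N)^{C'}Y$ outside a negligible event. Here $C'$ is absolute, and $C$ may depend on $F_0$, $h$ and $\delta$. Whenever we take expectations in such a bound, the variable has a second moment polynomial in $N$, so the exceptional event can be ignored.

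Finally let $d(x)=\min(x,N-x)$ and $\omega(x)=N/(1+d(x))$. Then $\omega\le C$ on $Z_4$, and
$$\int_{|y-x|\le2\ell}\omega(y)\,dy\preceq\ell\,\omega(x),\qquad\ell\ge1. \tag{3.2}$$

**Proposition 3.1** *Let $W(x)=\Pi[1\{x\in I\}/F(I)]$ and $D(x)=\Pi[1]/N-W(x)$. Then $D\ge0$, with equality at the jumps of $F$. For right-continuous $\psi$ of bounded variation, vanishing at $0$ and $N$,*
$$\Pi[\psi(I)/F(I)]=\int W\,d\psi=-\int D\,d\psi. \tag{3.3}$$

**Proof:** Differentiating $M$ in the direction of a point mass gives $D\ge0$. Moreover $\int D\,dF=0$, and (3.3) is Fubini's theorem. □

The next three propositions are proved in the appendix.

**Proposition 3.2** *Let $\Psi(I,s,t)$, $s,t\in[-2N,2N]^2$, be nonrandom, bounded by $N^C$ and $N^C$-Lipschitz in $(s,t)$. Simultaneously for all $m\le N^2$ and all step functions $G:[0,N]\to[-2N,2N]^2$ with at most $m$ pieces, $f(I)=\Psi(I,G(u),G(v))$ satisfies*
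$$|(\Pi-\lambda)f|\preceq\{m(\Pi+\lambda)f^2\}^{1/2}+N^{-10}, \tag{3.4}$$
$$|(\Pi-\lambda)f|\preceq\{m\,\lambda f^2\}^{1/2}+m\|f\|_\infty+N^{-10}. \tag{3.5}$$
*The same holds for any Poisson process with a smaller intensity.*

In particular, for all rectangles $R=\{u\in J,v\in J'\}$ and all $x$,
$$|\Pi(R)-\lambda(R)|\preceq1+\lambda(R)^{1/2}, \tag{3.6}$$
$$(\Pi+\lambda)\big[1\{I\text{ has an end in }[x-1,x+1]\cap(0,N)\}\,(1+|I|)^{-2}\big]\preceq\omega(x). \tag{3.7}$$

**Proposition 3.3**

(i) *There is a nonrandom $A$ with $1\le A\preceq1$ such that $\|e\|_\infty\le A/2$ outside a negligible event.*

(ii) *$D(x)+\Pi[1\{x\in I,|I|\le4A\}/F(I)]\preceq\omega(x)$ for all $x\in(0,N]$. Hence $1/F(I)\preceq1/(1+|I|)$ for observed intervals with an end in $Z_4$.*

(iii) *The number of jumps of $F$ in $[x-1,x+1]$ is $\preceq\omega(x)$, for all $x$.*

(iv) *Let $\mathcal C$ be the set of nondecreasing $G$ with $G(0)=0$, $G(N)=N$ and $|G(x)-x|\le A$. For all $G\in\mathcal C$,*
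$$\|G-F\|_\Pi^2+\|G-F\|^2\preceq1+M(F)-M(G).$$

**Proposition 3.4**

(i) *There is a process $Q$ with $\{EQ(x)^2\}^{1/2}\preceq\omega(x)\{1+d(x)^{-1/2}\}$ such that, for Lipschitz $\phi$ vanishing at $0$ and $N$,*
$$\mathcal E(e,\phi)=\Pi[\phi(I)/|I|]+\int\phi'Q\,dx. \tag{3.8}$$
*For sample size exactly $n$, (3.8) holds with $E\int|Q|\preceq N$.*

(ii) *Assume (D), and let $\|k\|_v$ be the supremum norm plus the total variation of $k$. Then*
$$|\langle k,b\rangle|\preceq\|k\|_v,\qquad E\langle k,e\rangle^2\preceq\|k\|^2+\|k\|_v^2 .$$

(iii) *Let $1\le L\le r$ and $|\psi|_*^2=\sum_j\sup_{[j,j+1)}\psi^2$. For all step functions $\psi$ with $\preceq1$ jumps per unit interval, supported in an interval of length at most $r$ in $Z_4$,*
$$\Big|\Pi_L\Big[\frac{\psi(I)}{F(I)}\Big]-\Pi_L\Big[\frac{\psi(I)}{|I|}\Big]+\mathcal E_L(e,\psi)\Big|\preceq\frac{\sqrt r}{L}\,|\psi|_*. \tag{3.9}$$

We now state the main results, in the original scale and for fixed sample size.

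**Theorem 3.1** *Assume (M1), (M2) and (D). There are an absolute constant $\kappa$ and a constant $C=C(F_0,h,\epsilon)$ such that, for all $n\ge2$ and all $c$ satisfying (F),*
$$n\,E\Big\{\int c\,d(\hat F_n-F_0)\Big\}^2\le C(\log n)^\kappa\,\sigma^2(c).$$

**Proof:** There are four steps.

I. In section 3.2 we show that $\operatorname{Var}\langle k,e\rangle\preceq\|k\|^2$ for all $k$ supported in $Z_1$.

II. In section 3.3 we show that $\|b1_{Z_1}\|\preceq1$. Together these give $E\langle k,e\rangle^2\preceq\|k\|^2$.

III. To return to sample size $n$, take nested samples of sizes $n_1\le n_2$ within $C\sqrt{n\log n}$ of $n$. Let $F_i$ and $M_i$ be their estimators and criteria. Put $F_1^\circ=(1-1/N)F_1+\mathrm{id}/N$ and $f^\circ(I)=\log(F_1^\circ(I)/|I|)$. By exchangeability,
$$EM_2(F_2)=\frac{n_2}{n_1}EM_1(F_2)\le\frac{n_2}{n_1}EM_1(F_1).$$
By concavity and independence,
$$EM_2(F_1^\circ)\ge\Big(1-\frac1N\Big)EM_1(F_1)+\frac{n_2-n_1}{n}E\lambda f^\circ .$$
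Since $M_1(F_1)+|\lambda f^\circ|\preceq N$ by (3.13) below, we get $E\{M_2(F_2)-M_2(F_1^\circ)\}\preceq1$. Proposition 3.3(iv) gives $E\|F_1-F_2\|^2\preceq1$. For large $C$, the Poisson sample size is in the stated range with probability at least $1-n^{-10}$. Thus step II holds for sample size $n$. In the original scale it reads
$$n\,E\langle k,\hat F_n-F_0\rangle^2\preceq\|k\|^2 \tag{3.10}$$
for $k$ supported in a fixed compact subinterval of $(0,1)$.

IV. Let $g=\chi\cdot(\hat F_n-F_0)$, where $\chi$ is smooth, compactly supported in $(0,1)$ and equal to one on $[\epsilon,1-\epsilon]$. Then $\int c\,d(\hat F_n-F_0)=\int c\,dg$, and $|\hat g(\xi)|\le C/(1+|\xi|)$. Let a subscript $z$ denote convolution with a smooth symmetric kernel of compact support and bandwidth $z=n^{-2}$. By (2.1) and the continuity of $c$,
$$\Big\{\int c\,d(g-g_z)\Big\}^2\le\sigma^2(c)\,\mathcal I(g-g_z)\le C\sigma^2(c)\,z\log(1/z).$$
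Further $\int c\,dg_z=-\langle\chi k_z,\hat F_n-F_0\rangle$, and $\|k_z\|^2\le C\sigma^2(c)\log n$ by Lemma 2.1. Now apply (3.10). Small $n$ are covered by $\mathcal I(g)\le C$. □

**Theorem 3.2** *Assume (M1), (M2) and one of the following.*

(i) *$c'$ is Hölder continuous on $[0,1]$ of some order $\beta>1/2$.*

(ii) *(D) and (F) hold, and $\int|\hat k(\xi)|^2\{\log(2+|\xi|)\}^\kappa\,d\xi<\infty$, where $k=c'$ and $\kappa$ is as in Theorem 3.1.*

*Then*
$$\sqrt n\int c\,d(\hat F_n-F_0)=\frac1{\sqrt n}\sum_{i=1}^n\theta_c(I_i)+o_p(1)\xrightarrow{\mathcal D}N(0,\sigma^2(c)).$$
*By linearity, the same holds for the sum of a function as in (i) and one as in (ii).*

**Proof:** For $k\in C^1$, Theorem 2.1 and (3.8) give
$$\int c\,d(\hat F_n-F_0)=\frac1n\sum_i\theta_c(I_i)+R_n,\qquad E|R_n|\preceq n^{-2/3}\|k\|_{C^1}.$$
Apply this to a mollification $k_z$, $z\to0$. Since $\|k-k_z\|\to0$, the canonical gradients converge to $\theta_c$ in mean square. It remains to bound $R_n$ and $\langle k-k_z,\hat F_n-F_0\rangle$.

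ad (i) Take $z=n^{-1/3}$. Then $\|k_z\|_{C^1}\le Cz^{\beta-1}$ and $\|k-k_z\|_\infty\le Cz^\beta$. By Proposition 3.3(i), both terms are of order $n^{-(1+\beta)/3}$ up to logarithms.

ad (ii) Take $z=n^{-1/10}$. Then $\|k_z\|_{C^1}\le Cn^{3/20}$, so $R_n=o_p(n^{-1/2})$. Also $\|k-k_z\|^2=o((\log n)^{-\kappa})$, so the second term is $o_p(n^{-1/2})$ by Theorem 3.1. □

**Remark.** Taking $k$ equal to the restricted bias in (3.10) shows that, under (D), $\int_\epsilon^{1-\epsilon}(E\hat F_n-F_0)^2dx\preceq1/n$.

In the rest of this section we assume (D).

### 3.2 The variance

The trivial bound for the integral in the next lemma is of order $|B|$. The proof uses an exponential weight, as in AGMON (1982).

**Lemma 3.1** *Let $2B\subset Z_2$. Let $\Pi^*$ be a copy of $\Pi$, with NPMLE $F^*$, such that $\Pi$ and $\Pi^*$ have the same intervals with an end in $2B$. Then $E\int_B(F-F^*)^2\preceq1$.*

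**Proof:** Put $r=|B|$, $w=F-F^*$, $\rho=r/(40\log N)$ and
$$\zeta(y)=\max\{e^{-\operatorname{dist}(y,B)/\rho},N^{-10}\}.$$
We shall choose $L\le\rho$ with $r/L\preceq1$. We may assume $L\ge1$ and $\rho\ge A$, since otherwise $r\preceq1$.

Let $\Phi'=\zeta-N^{-10}$ and $\psi=\Phi(F)-\Phi(F^*)$. This step function is supported in $2B$. It increases only at jumps of $F$ and decreases only at jumps of $F^*$. By (3.3), $\Pi[\psi(I)/F(I)]\ge0\ge\Pi[\psi(I)/F^*(I)]$, so
$$\Pi\Big[\frac{\psi(I)\,w(I)}{F(I)F^*(I)}\Big]\le0. \tag{3.11}$$

For $|I|\le L$, write $\psi(I)=sF(I)-s^*F^*(I)$, where $s,s^*\ge0$ are averages of $\Phi'$. Since $|\zeta'|\le\zeta/\rho$, we have $|s-s^*|\le C\zeta(u)(|w(u)|+|w(v)|)/\rho$. The integrand in (3.11) is at least $(s-s^*)w(I)/F(I)$. By Proposition 3.3(ii), its negative part is therefore
$$\preceq\frac{\zeta(u)\{w(u)^2+w(v)^2\}}{\rho\,(1+|I|)}.$$
Sum this using (3.5), with $m\preceq r$ by Proposition 3.3(iii). The intervals with $|I|\le L$ contribute at least
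$$-\Lambda\Big\{1+\frac L\rho\int\zeta w^2\Big\},$$
where $\Lambda\preceq1$ does not depend on $L$.

For the other intervals, subtract (3.9) for $F$ from (3.9) for $F^*$. As $|\psi|_*\preceq\sqrt r$, they contribute $\mathcal E_L(w,\psi)$ up to an error $\preceq r/L$. Now
$$\mathcal E_L(w,\psi)=\int\psi w\,m_L\,dp-\int\psi(p)\,\langle k_p,w\rangle\,dp,\qquad k_p(q)=\frac{a(p,q)}{|p-q|}1\{|p-q|>L\},$$
where $m_L(p)\ge a_0(p)/p+a_N(p)/(N-p)\ge1/C$ on $2B$. Moreover $\psi w\ge0$, $\psi w\ge(\zeta/C-N^{-10})w^2$ and $|\psi|\le C\zeta|w|$. Take $L=\rho/(C\Lambda)$ with $C$ large. Then (3.11) and the Cauchy–Schwarz inequality give
$$\int\zeta w^2\preceq1+\int_{2B}\langle k_p,w\rangle^2dp.$$
By Proposition 3.4(ii), applied to both samples, $E\langle k_p,w\rangle^2\preceq1/L$. Since $r/L\preceq1$, the lemma follows. □

For a set $\mathcal G$ of intervals, let $\mathcal V_{\mathcal G}(Y)=E\operatorname{Var}(Y\mid\Pi\text{ outside }\mathcal G)$. The next proof studies an estimator through the value of a concave maximization problem, an idea used for least squares by CHATTERJEE (2014).

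**Lemma 3.2** *Let $B$ be $[0,N]$ or a subinterval of $Z_2$, of length $\ell$. Let $\mathcal G$ consist of subintervals of $B$ of length at least $\max(4A,\ell/C)$. Then $\mathcal V_{\mathcal G}\langle k,e\rangle\preceq\|k\|^2$ for all $k$.*

**Proof:** Let $\|k\|=1$. Note that $\lambda(\mathcal G)\le C\ell^3$, and that the ends in $(0,N)$ of intervals in $\mathcal G$ have intensity at most $C\ell^2$. Put
$$\bar M_k=\max_{G\in\mathcal C}\{M(G)+\langle k,G-\mathrm{id}\rangle\},$$
and let $G_k$ be a measurably chosen maximizer. Define $\bar M_0,G_0$ likewise with $k=0$. Proposition 3.3(iv) gives
$$\|G_k-F\|+\|G_0-F\|+|\bar M_k-\bar M_0-\langle k,e\rangle|\preceq1 .$$
So it suffices to treat $Y=\bar M_k-\bar M_0$.

Let the superscript $+I$ indicate that $I\in\mathcal G$ is added to the sample. By maximality,
$$\log\frac{G_k(I)}{|I|}\le\bar M_k^{+I}-\bar M_k\le\log\frac{G_k^{+I}(I)}{|I|}.$$
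Let $\eta_k(I)$ be the difference of the two outer members, so that $0\le\eta_k\le CA/\ell$. The Poincaré inequality for Poisson processes (LAST AND PENROSE (2018), Theorem 18.7) gives
$$\mathcal V_{\mathcal G}(Y)\le E\int_{\mathcal G}(Y^{+I}-Y)^2d\lambda\le3E\int_{\mathcal G}\Big\{\log^2\frac{G_k(I)}{G_0(I)}+\eta_k^2+\eta_0^2\Big\}d\lambda .$$
The first term is at most $CE\|G_k-G_0\|^2\preceq1$. For the others it suffices to show $E\int_{\mathcal G}\eta_k\,d\lambda\preceq\ell$, and the same for $\eta_0$. By the Mecke equation (ibid., Theorem 4.1),
$$E\int_{\mathcal G}\eta_k\,d\lambda=E(\Pi-\lambda)\big[1_{\mathcal G}\log(G_k(I)/|I|)\big].$$
Replacing the logarithm by $G_k(I)/|I|-1$ costs $\preceq\ell^3\ell^{-2}$. The resulting expression is affine in $G_k=\int_0^1\lfloor G_k+s\rfloor\,ds$. Each $\lfloor G_k+s\rfloor$ has at most $C\ell$ pieces on $B$ and is within $A+1$ of the identity. So (3.5) bounds the expression by $\preceq(\ell\cdot\ell)^{1/2}$. □

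**Lemma 3.3** *If $k$ is supported in $Z_1$, then $\operatorname{Var}\langle k,e\rangle\preceq\|k\|^2$.*

**Proof:** Divide the intervals into $O(\log N)$ classes: those of length at most $\ell=4A$; those with length in $(\ell/2,\ell]$, for $\ell=2^j\cdot4A\le\delta N/20$, $j\ge1$; and the rest. By the inequality of EFRON AND STEIN (1981), the variance is at most the sum of the $\mathcal V_{\mathcal G}$ over the classes. Lemma 3.2 covers the last class.

Fix another class $\mathcal G$, with its length $\ell$. Let $\mathcal D_i$ be the nested partitions of $[0,\infty)$ into intervals of length $2^i\ell$. For $B\in\mathcal D_i$, let $\mathcal G(B)$ be the members of $\mathcal G$ with left end in $B$; they lie in $3B$. Let $R(B)=7\hat B\setminus7B$, where $\hat B$ is the parent of $B$. If $B_0\in\mathcal D_0$ has ancestors $B_0\subset B_1\subset\cdots$, then
$$k=k1_{7B_0}+\sum_{i\ge0}k1_{R(B_i)},$$
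with $O(\log N)$ nonzero terms.

Condition on $\Pi$ outside $\mathcal G$ and reveal the $\mathcal G(B_0)$ from left to right, with martingale differences $\Delta_{B_0}$. By independence and Jensen's inequality,
$$\sum_{B_0\subset B}E(\Delta_{B_0}Y)^2\le\mathcal V_{\mathcal G(B)}(Y)$$
for any $Y$ and any $B\in\mathcal D_i$. Insert the decomposition of $k$ in $\Delta_{B_0}\langle k,e\rangle$. Minkowski's inequality gives
$$\{\mathcal V_{\mathcal G}\langle k,e\rangle\}^{1/2}\le\Big\{\sum_{B\in\mathcal D_0}\mathcal V_{\mathcal G(B)}\langle k1_{7B},e\rangle\Big\}^{1/2}+\sum_i\Big\{\sum_{B\in\mathcal D_i}\mathcal V_{\mathcal G(B)}\langle k1_{R(B)},e\rangle\Big\}^{1/2}.$$
A term in the first sum is $\preceq\|k1_{7B}\|^2$, by Lemma 3.2, or by Proposition 3.3(i) if $\ell=4A$.

For a term in the second sum, let $F^*$ result from resampling $\Pi$ on $\mathcal G(B)$. The term is at most $\|k1_{R(B)}\|^2E\int_{R(B)\cap Z_1}(F-F^*)^2$. The set $R(B)\cap Z_1$ is a union of boundedly many intervals whose doubles lie in $Z_2\setminus3B$. By Lemma 3.1 the term is $\preceq\|k1_{R(B)}\|^2$. At each level the sets $7B$ and $R(B)$ have bounded overlap, which finishes the proof. □

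### 3.3 The bias

The model is almost invariant under a shift by one unit. Let $0\le t\le1$ and $S(x)=S_t(x)=x+t\chi_0(x/N)$, where $\chi_0$ is a fixed smooth function, compactly supported in $(0,1)$, such that $S(x)=x+t$ on $Z_4$. By (D), the image $\tilde\lambda$ of $\lambda$ under $S^{-1}$ equals $(1+g)\lambda$ with $|g|\le C/N$.

Construct $\Pi$ and a Poisson process $\tilde\Pi$ of intensity $\tilde\lambda$ from a common part $\Pi^c$, of intensity $\lambda^c=\lambda\wedge\tilde\lambda$, and two independent remainders. The remainders have intensity at most $C\lambda/N$. Then $\Pi^*=S(\tilde\Pi)$ is a copy of $\Pi$; its associated objects get a star. Put $\tilde F=F^*\circ S$ and $w=e-e^*\circ S$.

**Lemma 3.4** $E\|w\|_{\tilde\Pi}^2+E\|w\|^2\preceq1$.

**Proof:** Let $F^\circ=(1-1/N)F+\mathrm{id}/N$ and $G=S\circ F^\circ\circ S^{-1}$. Then $M(F^\circ)=\Pi f^\circ$ and $M^*(G)=\tilde\Pi f$, where
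$$f^\circ(I)=\log\frac{F^\circ(I)}{|I|},\qquad f(I)=\log\frac{(S\circ F^\circ)(I)}{S(I)}.$$
Since $F^\circ(I)\ge|I|/N$ and $|S''|\le C/N^2$,
$$|f^\circ|\preceq\frac{1+\log^+(1/|I|)}{1+|I|},\qquad|e^{f^\circ}-1|\preceq\frac1{|I|},\qquad|f-f^\circ|\preceq N^{-2}. \tag{3.12}$$
Let $\vartheta(x)=e^x-1-x$. By (3.1), $\lambda f^\circ=-\lambda\vartheta(f^\circ)$ and $\tilde\lambda f=-\tilde\lambda\vartheta(f)$. From (3.12), $\vartheta(f^\circ)\preceq1/\{|I|(1+|I|)\}$ and $|\vartheta(f)-\vartheta(f^\circ)|\preceq N^{-2}/|I|$. Since $\nu[1/(1+|I|)]\preceq N$ and $\nu[1]\le CN^2$, we get $|\lambda f^\circ|\preceq N$ and $|\tilde\lambda f-\lambda f^\circ|\preceq1$.

For $|I|\ge1$ apply (3.5) with $m\preceq N$. There are $\preceq N$ shorter intervals, and outside a negligible event none is shorter than $\exp(-\log^2N)$. This yields
$$|(\Pi-\lambda)f^\circ|\preceq N,\qquad|(\Pi-\lambda)[f-f^\circ-g^-f]|\preceq1 .$$
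By concavity $M(F^\circ)\ge(1-1/N)M(F)$. Therefore
$$M(F)+|\lambda f^\circ|\preceq N\qquad\text{and}\qquad M(F)-M(F^\circ)\preceq1. \tag{3.13}$$
As $f$ is determined by $\Pi$,
$$E\{M^*(G)\mid\Pi\}-M(F^\circ)=(\Pi-\lambda)[f-f^\circ-g^-f]+\tilde\lambda f-\lambda f^\circ .$$
Since $EM^*(F^*)=EM(F)$, we conclude that $E\{M^*(F^*)-M^*(G)\}\preceq1$. Apply Proposition 3.3(iv), and note that $|(G-F^*)\circ S-w|\preceq1/N$. □

Thus the bias barely changes under a unit shift. This does not exclude slow oscillations, which are the subject of the next lemma.

**Lemma 3.5** *Let $x_j=x_0+j$ be points of $Z_2$, let $\sum y_j^2\le1$, and let $\psi=\sum_jy_j1_{[x_j,x_j+1)}$. Then $|\mathcal E(b,\psi)|\preceq1$.*

**Proof:** Take $t=1$ and $L=\sqrt N$. Call $I$ *short* if $|I|\le L$, and indicate restriction to short intervals by a subscript $s$. For short intervals with an end in $Z_3$ we have $S(I)=|I|$ and $\tilde F(I)=F(I)-w(I)$. Note that $\sum|y_j|\le\sqrt N$.

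By (3.1), $E\Pi[\psi(I)/|I|]=0$. So (3.3) and (3.9) show that, up to an error $\preceq1$,
$$\mathcal E(b,\psi)=\sum_jy_jE\{D(x_j)-D^*(x_j+1)\}+ER, \tag{3.14}$$
where
$$R=\Pi_s\Big[\psi(I)\Big\{\frac1{F(I)}-\frac1{|I|}\Big\}\Big]+\lambda_s\Big[\frac{\psi(I)e(I)}{|I|^2}\Big].$$

*The first term of (3.14).* Choose $\tau_j$ within $A$ of $x_j$, such that $\tau_j$ is a jump of $F$ if $y_j\ge0$ and a jump of $\tilde F$ otherwise. Let $\varphi=\sum y_j(1_{[\tau_j,N]}-1_{[x_j,N]})$. By Proposition 3.1,
$$\sum_jy_j\{D(x_j)-D^*(x_j+1)\}\le\Pi[\varphi(I)/F(I)]-\tilde\Pi[\varphi(I)/\tilde F(I)].$$
The function $|\varphi|$ has the nonrandom bound $\bar\varphi=\sum|y_j|1_{[x_j-A,x_j+A]}$, with $|\bar\varphi|_*\preceq1$ and $\int\bar\varphi\preceq\sqrt N$.

By Proposition 3.3(ii), the Cauchy–Schwarz inequality and (3.7), the short intervals of $\Pi^c$ contribute $\preceq\|\varphi\|_\Pi\|w\|_{\tilde\Pi}\preceq\|w\|_{\tilde\Pi}$. The short intervals of the remainders contribute $\preceq N^{-1}L\int\bar\varphi\preceq1$ in expectation.

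To the long intervals apply (3.9), for $\Pi$ and for $\Pi^*$, and change variables by $S$. Up to an error $\preceq1$ they contribute
$$-\mathcal E_L(w,\varphi)+\Pi_L[\varphi(I)/|I|]-\tilde\Pi_L[\varphi(I)/S(I)].$$
By Young's inequality $|\mathcal E_L(w,\varphi)|\preceq\|w\|$. The remaining difference has the form $\int\varphi\,d\xi$ for a random signed measure $\xi$. On each $[x_j-A,x_j+A]$, $\xi$ has independent increments, since a long interval has at most one end there. Its variance per unit length is $\preceq1/N$. By (3.1) at $p$ and at $p+1$, its mean per unit length at $p$ is
$$\int_{|q-p|\le L}\operatorname{sgn}(p-q)\{a(p+1,q+1)-a(p,q)\}\,dq=O(L/N).$$
Doob's inequality gives $E|\int\varphi\,d\xi|\preceq N^{-1/2}\sum|y_j|\preceq1$. By Lemma 3.4, the first term of (3.14) is $\preceq1$. Replacing $y$ by $-y$ gives the lower bound.

*The second term of (3.14).* Let $Y(I)=\sum y_j1\{x_j\in I\}$, so that $\psi(I)=Y(I)-Y(I-1)$. Then $ER=E(T-\tilde T)$, where
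$$T=\Pi_s\Big[Y(I)\Big\{\frac1{F(I)}-\frac1{|I|}\Big\}\Big]+\lambda_s\Big[\frac{Y(I)e(I)}{|I|^2}\Big]$$
and $\tilde T$ is formed in the same way from $\tilde\Pi,\tilde\lambda,\tilde F$ and $e^*\circ S$. All integrands are $\preceq|Y(I)|/|I|^2$ in absolute value, and $\lambda_s[1\{x_j\in I\}/|I|^2]\le CL$. So the remainders and their intensities contribute $\preceq N^{-1}L\sum|y_j|\le1$ in expectation. What is left is
$$\lambda_s^c\Big[\frac{Y(I)w(I)}{|I|^2}\Big]-\Pi^c_s\Big[\frac{Y(I)w(I)}{F(I)\tilde F(I)}\Big].$$

Replace both denominators by $(1+|I|)^2$. In the first integral this costs at most
$$C\sum_j|y_j|\int|w(p)|\log(1+|p-x_j|^{-1})\,dp\preceq\|w\|.$$
In the second, the reciprocal of the denominator changes by $\preceq(1+|I|)^{-3}$. The cost is $\preceq\|w\|_{\tilde\Pi}\{\Pi_s[Y^2(1+|I|)^{-4}]\}^{1/2}$. The quantity in braces has mean $\preceq1$, because $Y(I)^2\le(1+|I|)\sum y_j^21\{x_j\in I\}$.

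It remains to bound $(\Pi^c_s-\lambda^c_s)[Y(I)w(I)(1+|I|)^{-2}]$. For dyadic $\ell$, group the intervals with $1+|I|\in(\ell/2,\ell]$ according to the block $B$ of length $\ell$ containing their left end. In one group $Y^2\le C\ell\sum_{x_j\in3B}y_j^2$, and $w$ is a step function with $\preceq\ell$ pieces on $3B$. By (3.4), the group contributes
$$\preceq\Big\{\sum_{x_j\in3B}y_j^2\Big\}^{1/2}\Big\{(\Pi^c+\lambda^c)\Big[1_{\rm group}\frac{w(I)^2}{(1+|I|)^2}\Big]\Big\}^{1/2}+N^{-10}.$$
Summing over $B$ and $\ell$ gives $\preceq1+\|w\|_{\tilde\Pi}+\|w\|$. Lemma 3.4 completes the proof. □

**Lemma 3.6** $\|b1_{Z_1}\|\preceq1$.

**Proof:** Let $\bar b=\int_0^1b\circ S_t\,dt$. Lemma 3.4 gives $\|b-\bar b\|\preceq1$. Let $\chi$ be a fixed smooth function of $x/N$, with values in $[0,1]$, equal to one on $Z_1$ and supported in $Z_2$. Put $\phi=\chi^2\bar b$; then $|\phi(I)|\preceq\min(1,|I|)$.

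Apply Lemma 3.5 with $y_j$ proportional to $\phi(x_0+j)$, and integrate over $x_0\in[0,1]$. This gives $|\int_0^1\mathcal E(b,\phi(\cdot-t))\,dt|\preceq\|\phi\|$. A change of variables shows that
$$|\mathcal E(b,\phi(\cdot-t))-\mathcal E(b\circ S_t,\phi)|\preceq N^{-1}\nu[|\phi(I)|/|I|]\preceq1 .$$
Hence $|\mathcal E(\bar b,\phi)|\preceq1+\|\chi\bar b\|$. Next,
$$\|\chi\bar b\|^2/C\le\mathcal E(\chi\bar b,\chi\bar b)=\mathcal E(\bar b,\phi)+\frac12\int\bar b(p)\,\langle k_p,\bar b\rangle\,dp,$$
where now $k_p(q)=a(p,q)\{\chi(p)-\chi(q)\}^2/|p-q|$. We have $\|k_p\|_v\le C/N$, and this bound survives a change of variables by $S_t$. By Proposition 3.4(ii), the last integral is $\preceq1$. Thus $\|\chi\bar b\|^2\preceq1+\|\chi\bar b\|$. □

## 4 Rough densities; a counterexample

If the functional and the density are both rough, the likelihood is not to blame for the failure that follows: it is enough that the estimator is monotone and uniformly accurate.

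**Theorem 4.1** *Assume (M2), and let $\alpha,\beta>0$ with $\alpha+\beta<1/2$. Let the estimators $\tilde F_n$ be distribution functions on $[0,1]$. Suppose that $\|\tilde F_n-F_0\|_\infty=O_p(n^{-1/3+\eta})$ for every $\eta>0$ and every $F_0$ with a positive $\alpha$-Hölder density. Then there are such an $F_0$, a function $c$ satisfying (F) with $c'$ Hölder of order $\beta$, and an $\eta>0$, such that*
$$\limsup_{n\to\infty}\Pr\Big\{\Big|\int c\,d(\tilde F_n-F_0)\Big|\ge n^{-1/2+\eta}\Big\}\ge\frac12 .$$

By Proposition 3.3(i), the theorem applies to the NPMLE. Since $\sigma^2(c)<\infty$, Theorem 3.1 fails for densities that are Hölder of order below $1/2$. Also, the exponent $1/2$ in Theorem 3.2(i) cannot be lowered.

**Proof:** Let $\psi$ be a compactly supported orthonormal wavelet of class $C^2$ with two vanishing moments (DAUBECHIES (1992)). Let $\psi_{lj}(x)=\psi(2^lx-j)$, and let $J_l$ be the set of $j$ for which its support lies in $[1/4,3/4]$. With independent random signs $\varepsilon_{lj}$ and $s_l$, put $g_l=\sum_{j\in J_l}\varepsilon_{lj}\psi_{lj}$ and
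$$F_0(x)=x+\gamma\sum_l2^{-l(1+\alpha)}g_l(x),\qquad c'=\sum_ls_l2^{-l\beta}g_l .$$
For small $\gamma>0$, all realizations have the required smoothness and $f_0\ge1/2$.

Fix $l$, put $r=2^{-l}$, and choose $n$ with $r\asymp n^{-1/3-\eta}$, where $\eta$ is small. Let $t_j=r^{-1}\int\psi_{lj}\tilde F_n$ and $T=\sum_j\varepsilon_{lj}t_j$. By orthogonality, level $l$ contributes
$$s_l\,r^{1+\beta}\big(T-\gamma r^{1+\alpha}|J_l|\big) \tag{4.1}$$
to $\int c'(\tilde F_n-F_0)$. As $\int\psi=0$, $|t_j|$ is at most a constant times the increase of $\tilde F_n$ over the support of $\psi_{lj}$. Hence $\sum|t_j|\le C$, and $\sum t_j^2\le C\max|t_j|=O_p(n^{-1/3+\eta})$.

Let $P$ be the joint law of the signs and the data. Let $P^0$ be the joint law when level $l$ is omitted from $F_0$ in generating the data. The Kullback–Leibler divergence per observation is at most the $\chi^2$-divergence, and $|g_l(I)|\le C\min(1,|I|/r)$. Therefore
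$$\mathrm{KL}(P,P^0)\le Cnr^{2+2\alpha}\log(1/r).$$
Under $P^0$ the signs $\varepsilon_{lj}$ are independent of the $t_j$, so $E^0\exp\{T^2/(4\sum t_j^2)\}\le\sqrt2$. The entropy inequality gives $E_P\{T^2/\sum t_j^2\}\le4(\mathrm{KL}+1)$. For small $\eta$ it follows that
$$T^2=O_p\big(n^{-1/3+\eta}+r^{2\alpha}n^{-\eta}\log n\big)=o_p(r^{2\alpha}).$$
Since $|J_l|\asymp1/r$, the term (4.1) is of exact order $r^{1+\alpha+\beta}$ in probability. For small $\eta$ this is of larger order than $n^{-1/2+\eta}$.

Because $s_l$ is an independent sign, with probability at least $1/2$ the total error is at least as large as (4.1) in absolute value. Let $l\to\infty$. The reverse Fatou lemma yields a realization of the signs with the stated property. □

## 5 Appendix

**Proof of Proposition 3.2:** As in BERCU AND TOUATI (2008), we start from $e^{x-x^2/2}\le1+x+x^2/2$. For fixed $f$ and $t$, the Laplace functional of $\Pi$ then gives
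$$E\exp\{t(\Pi-\lambda)f-\tfrac12t^2(\Pi+\lambda)f^2\}\le1 .$$
Let $z=\exp(-\log^2N)$. There are at most $\exp(Cm\log^2N)$ step functions with $m$ pieces whose breakpoints and values lie on a grid of mesh $z$. A union bound over these, over $m$, and over $t=\pm2^j$ with $|j|\le\log^2N$, proves (3.4) for them. The term $N^{-10}$ can be replaced by any fixed power.

Outside a negligible event, no grid cell contains two distinct points among $0$, $N$ and the observed ends. Given any $G$, replace it on each cell by its rounded value at such a point, if there is one, and at the left end of the cell otherwise. This does not increase the number of pieces, and it changes all terms by less than any power of $1/N$. So (3.4) holds in general. Applied to $f^2$, it gives $(\Pi+\lambda)f^2\preceq\lambda f^2+m\|f\|_\infty^2+N^{-22}$, and (3.5) follows. □

**Proof of Proposition 3.3:**

ad (i) Let $T=\max e=e(x_0)$ and suppose $T\ge20$. Then $x_0+T\le N$. Put $x_1=x_0-1$ and
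$$J_s=\{x<x_0+1:F(x)\ge x_1+T+s\},\quad0<s\le1,\qquad\psi=\int_0^11_{J_s}\,ds .$$
The interval $J_s$ starts at a jump of $F$, and $[x_0,x_0+1)\subset J_s\subset(x_1,x_0+1)$. So $\Pi[\psi(I)/F(I)]\ge0$ by (3.3).

Since $\psi(I)\le F(I)$, the intervals with both ends in $B=[x_0-3,x_0+3]\cap(0,N)$ contribute $\preceq1$. Any other contributing interval has an end $p$ with $\psi(p)>0$ and an end $q\notin B$. As $F(p)\ge x_1+T$ and $F(q)\le q+T$, its contribution is $\psi(p)/\{F(p)-F(q)\}\le\psi(p)g(q)$, where
$$g(q)=\frac1{x_1-q}\ \ (0<q<N),\qquad g(0)=\frac1{x_1+T},\qquad g(N)=\frac{-1}{N-x_1-T/2}.$$

For fixed $s$, the $\lambda$-integral of $1_{J_s}(p)g(q)1\{q\notin B\}$ is, by (3.1),
$$\int_{J_s}\int_{q\notin B}\{|p-q|g(q)-\operatorname{sgn}(p-q)\}\,\nu(p,dq)\,dp+O(1).$$
Here $0<q<N$ gives $O(\log N)$, and $q\in\{0,N\}$ gives at most $-T\Gamma/C$, with
$$\Gamma=\frac{N-x_0}{x_0+T}+\frac{x_0+1}{N-x_0}\ge\frac12 .$$
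Now replace $\lambda$ by $\Pi$. By (3.6) and integration by parts, a range $\ell<|q-x_0|\le2\ell$ changes the integral by $\preceq\ell^{-1}(1+\ell)$. The points $q\in\{0,N\}$ change it by $\preceq1+\Gamma^{1/2}$. These bounds are uniform in $s$. Altogether $T\Gamma\preceq1+\Gamma^{1/2}$, so $T\preceq1$.

The same bound for the reflected sample gives $-e\preceq1$ at all observed ends. By (3.6), consecutive ends are at distance $\preceq1$.

ad (ii) Write $W=W_1+W_2$, for the intervals with $|I|\le4A$ and $|I|>4A$ respectively. Let $|\tau-x|\le A+1$, and let $J$ be the left-closed, right-open interval between $x$ and $\tau$. Then $W_2(\tau)-W_2(x)=\pm\Pi_{4A}[1_J(I)/F(I)]$. Replacing $F(I)$ by $|I|$, and then $\Pi$ by $\lambda$, costs $\preceq\omega(x)$ by (3.7) and (3.5). By (3.1), what remains is $\mp\nu[1\{|I|\le4A\}1_J(I)]$, which is also $\preceq\omega(x)$ in absolute value.

Let $\tau(y)=\min\{x':F(x')\ge y\}$, with $y$ in a unit interval adjacent to $x$. Since $D(\tau(y))=0$,
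$$D(x)+W_1(x)=W_2(\tau(y))-W_2(x)+W_1(\tau(y)).$$
Integrate over $y$. The set of $y$ with $\tau(y)\in I$ has length at most $F(I)$. So the integral of the last term is at most the number of observed intervals within $CA$ of $x$, which is $\preceq\omega(x)$.

ad (iii) We extend to the likelihood the cyclic argument used for convex minorants by SPARRE ANDERSEN (1954), SPITZER (1956) and MILES (1959).

Use the original time scale stretched by $N$, which is bi-Lipschitz equivalent to ours. In it, the density of $\lambda$ is $\asymp v-u$, with Lipschitz constant $C$. On the intervals $(0,x]$ and $(x,N]$ it is $\asymp x(N-x)$, with Lipschitz constant $CN$.

Fix a unit interval $B\subset(0,N)$ near $x$, and condition on the observed intervals with both ends in $B$. Their ends cut $B$ into $\preceq1$ open pieces; let $B'$ be one of them. For the intervals with one end in $B'$ and the other outside $B$, let $\bar\lambda$ be obtained by averaging the density of $\lambda$ over the position of the end in $B'$. Call the resulting law $\bar P$. The bounds on the density give
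$$\bar E\Big(\frac{dP}{d\bar P}\Big)^2=\exp\int\Big(\frac{d\lambda}{d\bar\lambda}-1\Big)^2d\bar\lambda\le\exp\{C(\log N+\omega(x))\}. \tag{5.1}$$

Under $\bar P$, given all else, the $m$ ends in $B'$ are in uniformly random order. Divide them into maximal runs on which $F$ is constant. Let $J$ be the number of *inner* runs, that is, runs other than the first and last. We claim that
$$\bar E(2^J\mid m)\le(m+1)^3. \tag{5.2}$$
Since $m$ is Poisson with mean at most $CN^2$, (5.1), (5.2) and the Cauchy–Schwarz inequality then give $J\preceq\omega(x)$. As $F$ has at most $J+2$ jumps in $B'$, this proves (iii).

To prove (5.2), regard the log likelihood as a function $M(z)$ of the vector $z$ of values at the observed ends in $(0,N)$. The order enters only through the constraints. Add $-\eta|z|^2+\langle g,z\rangle$ to $M$, with $\eta>0$ and $g$ so small that, for each of the $m!$ orders, no jump of the unique maximizer disappears.

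Within an inner run, the partial derivatives of the objective sum to zero, and their initial partial sums are nonnegative. For almost every $g$, no nonempty proper subset of an inner run has sum zero. Indeed, if $z$ ranges over the affine space given by a set of active constraints, then stationarity and one more such equation confine $g$ to a smooth image of a set of lower dimension. It follows that exactly one cyclic rotation of an inner run has nonnegative partial sums.

Now specify the first run, the last run and the unordered partition into inner runs. This determines the maximizer, because the constraints between these runs are inactive and can be dropped from the strictly concave problem. So it determines the order of the runs, and it leaves at most $(i-1)!$ orders within an inner run of size $i$.

Given the sizes of the first and last runs, let $r$ ends remain. The fraction of orders with these sizes and $J$ inner runs is then at most $c(r,J)/r!$, where $c(r,J)$ counts the permutations of $r$ objects with $J$ cycles. Since $\sum_J2^Jc(r,J)=(r+1)!$, summing over the two sizes gives (5.2).

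ad (iv) Put $x_I=G(I)/F(I)$ and $w=G-F$. Maximality gives $\Pi[x_I-1]\le0$. Hence
$$M(F)-M(G)\ge\Pi[x_I-1-\log x_I]\ge\frac12\Pi\Big[\frac{w(I)^2}{\max\{F(I),G(I)\}^2}\Big],$$
which bounds $\|w\|_\Pi^2$.

Divide $[1,N-1]$ into cells of length $z$, where $Nz$ is a sufficiently large power of $\log N$. By (3.6), the observed intervals joining a cell to the nearer of $0$ and $N$ satisfy $\sum(1+|I|)^{-2}\ge z/C$. So the sum over the cells of $z\inf w^2$ is at most $C\|w\|_\Pi^2$. Since $w^2$ has total variation at most $CAN$, this sum differs from $\|w\|^2$ by $\preceq1$. □

**Proof of Proposition 3.4:** We use the identity
$$\frac1{F(I)}-\frac1{|I|}=-\frac{e(I)}{|I|^2}+\frac{e(I)^2}{|I|^2F(I)}. \tag{5.3}$$

ad (i) By (3.3), equation (3.8) holds with
$$Q(x)=D(x)+\Pi\Big[1\{x\in I\}\Big\{\frac1{F(I)}-\frac1{|I|}\Big\}\Big]+\lambda\Big[1\{x\in I\}\frac{e(I)}{|I|^2}\Big].$$
First take $|I|\le4A$. Proposition 3.3(ii) bounds $D$ and the term with $1/F(I)$. Direct integration gives
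$$\lambda[1\{x\in I,|I|\le4A\}/|I|^2]\preceq\omega(x)\{1+d(x)^{-1/2}\}.$$
This bounds the $\lambda$-term, and the mean and variance of the term with $1/|I|$.

For $\ell<|I|\le2\ell$ with $\ell\ge4A$, use (5.3). Its last term contributes $\preceq\ell^{-1}\cdot\ell\omega(x)$, by (3.7) and (3.2). The rest is $(\lambda-\Pi)f$, with $\|f\|_\infty\preceq\ell^{-2}$ and $\lambda f^2\preceq\omega(x)/\ell$. Since $F$ has $\preceq\ell\omega(x)$ pieces within $2\ell$ of $x$, (3.5) gives the bound $\preceq\omega(x)$. Sum over dyadic $\ell$. For sample size $n$, the same bounds apply to $E|Q(x)|$, and their integral is $\preceq N$.

ad (ii) By approximation we may take $k$ Lipschitz. As in GG, we truncate the singular kernel. Let
$$\mathcal A\phi(x)=\mu(x)\phi(x)+\int_0^N\frac{\phi(x)-\phi(y)}{|x-y|\vee N^{-1}}\,a(x,y)\,dy,\qquad\mu(x)=\frac{a_0(x)}x+\frac{a_N(x)}{N-x}.$$
Then $\mu\asymp N/d$ and $|\mu'|\le CN/d^2$. Solving for $\phi(x)$ turns $\mathcal A\phi=g$ into a contraction. So $\mathcal A$ has a positive inverse, and $\|\mathcal A^{-1}g\|_\infty\le\|g/\mu\|_\infty$. By symmetry of the kernel, also $\int\mu|\mathcal A^{-1}g|\le\int|g|$. The fixed point equation shows that $\phi=\mathcal A^{-1}k$ is Lipschitz.

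By (3.1), $\mathcal A$ maps $x(N-x)$ to $\int|x-q|\,\nu(x,dq)+O(1)\ge N^2/C$. Hence $|\phi|\le C\|k\|_\infty d/N$. Substitute $y=x+s$ in the equation and differentiate in $x$. This gives $\mathcal A\phi'=k'+g$ almost everywhere, with
$$|g|\le|\mu'\phi|+C|\phi|/d+CN^{-1}\|\phi\|_\infty\log N\preceq\mu\|k\|_\infty/N .$$
The weight $\omega(1+d^{-1/2})$ is at most $C\mu$ and has integral $\preceq N$. Applying the two bounds on $\mathcal A^{-1}$ to $g$ and $k'$ respectively, we obtain
$$\int|\phi'|\,\omega\,(1+d^{-1/2})\preceq\|k\|_v .$$

Removing the truncation shows that $|\langle k,e\rangle-\mathcal E(e,\phi)|\le C\int|\phi'|$ and $\mathcal E(\phi,\phi)\le\langle k,\phi\rangle+C\|\phi\|_\infty\int|\phi'|$. Also $\langle k,\phi\rangle\le C\|k\|^2$, as $\mu\ge1/C$. The first term on the right of (3.8) has mean zero and variance $\mathcal E(\phi,\phi)$. Both statements now follow from (i).

ad (iii) We may take $|\psi|_*=1$. By (3.7) and Proposition 3.3(ii), the last term of (5.3) contributes
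$$\preceq L^{-1}\sum_j\sup_{[j,j+1)}|\psi|\le C\sqrt r/L .$$
It remains to bound $(\Pi-\lambda)[\psi(I)e(I)/|I|^2]$ over each range $\ell<|I|\le2\ell$, with $\ell=2^iL$. Split $\psi$ into at most $C(1+r/\ell)$ parts $\psi_B$, supported on blocks $B$ of length $\ell$. For each part, (3.5) applies with $m\preceq\ell$, $\lambda f^2\preceq|\psi_B|_*^2/\ell^2$ and $\|f\|_\infty\preceq|\psi_B|_*/\ell^2$. It gives the bound $\preceq|\psi_B|_*\ell^{-1/2}+N^{-10}$. The sum over $B$ is $\preceq(1+r/\ell)^{1/2}\ell^{-1/2}\le C\sqrt r/L$, and there are $O(\log N)$ values of $\ell$. □
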